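\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\St}{\mathcal{S}}

\title{A direct stability proof for predictive boundary control of semilinear
and quasilinear $2\times2$ hyperbolic PDE-ODE systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a self-contained proof of the state feedback stabilization theorems of
Strecker, Aamo and Cantoni for a $2\times2$ hyperbolic PDE coupled to a
nonlinear ODE. As in their work, the speeds are bounded away from zero, the
coefficients are globally Lipschitz in the state, the origin is an
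equilibrium, and a Lipschitz stabilizing feedback for the ODE is given. For
semilinear systems with a globally stabilizing ODE feedback the result is
global. For quasilinear systems it is local, and requires small compatible
Lipschitz initial data, slow time variation at the boundary and a slow
transition to the ODE feedback. The proof constructs the whole closed-loop
trajectory at once and identifies the computations of the controller with its
restrictions. It rests on one comparison inequality and, in the quasilinear
case, one linear bound for difference quotients.
\end{abstract}

\section{Introduction}

The subject of this paper is the boundary control system
\begin{align}
w_t&=\Lambda(x,w)\,w_x+F(x,w), \label{pde}\\
\dot X(t)&=f^0(X(t),v(0,t),t), \label{ode}\\
u(0,t)&=g^0(X(t),v(0,t),t), \label{bc0}\\
v(1,t)&=U(t), \label{bc1}\\
w(\cdot,0)&=w_0=(u_0,v_0)^T,\qquad X(0)=X_0, \label{ic}
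\end{align}
on the half-strip $\St=[0,1]\times[0,\infty)$. Its state consists of
$w=(u,v)^T$ and $X\in\R^n$, its input is $U$, and
\[
\Lambda=\operatorname{diag}(-\lambda^u,\lambda^v),\qquad
\lambda^u,\lambda^v>0,\qquad F=(f^u,f^v)^T .
\]
In the \emph{semilinear} case $\Lambda$ depends on $x$ only. The
characteristic lines are then fixed, and solutions may be discontinuous. In
the \emph{quasilinear} case the lines move with the state, and the controller
must also keep the solution Lipschitz.

Backstepping controllers are available for linear PDE-ODE systems \cite{DBHK}
and, locally, for quasilinear systems without an ODE \cite{CVKB}. Predictors
for nonlinear ODEs have been designed for actuation through a scalar
quasilinear transport equation \cite{BK} and through a linear hyperbolic
system \cite{IDGR}. For \eqref{pde}--\eqref{ic}, Strecker, Aamo and Cantoni
introduced two predictive controllers. They obtained global asymptotic
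stability in the semilinear case \cite[Theorem~5]{SAC} and local asymptotic
stability in the quasilinear case \cite[Theorem~10]{SAC}. Both theorems assume
speeds bounded away from zero, coefficients that are Lipschitz in the state,
and a stabilizing feedback for the ODE. The second also assumes small, slowly
varying data and a slow transition to that feedback.

The proofs in \cite{SAC}, which are the only ones we know, rely on
\cite{SA,SAC0}. In the quasilinear case the full argument differentiates
\eqref{pde} in time and bounds the resulting quadratic system by a Riccati
comparison. It continues local solutions, taken from the literature, while
counting boundary reflections \cite[Lemma~2 and Theorem~3]{SAC0}. This
analysis is then adapted to the $x$-direction, to the predictor, and to the
target system solved at each sampling instant
\cite[Theorems~4--6 and Section~III.D]{SAC0}, and finally to the coupling with
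the ODE \cite[Lemmas~8 and~9]{SAC}.

Our contribution is a simpler proof of both theorems, with three main
differences. First, the closed-loop trajectory is constructed before the
controller is considered. Every prediction and every target state is a
restriction of it, so none of them needs an existence proof or a smallness
check. Second, evolution in $t$ and evolution in $x$ are covered by the same
inequality \eqref{main}, which gives bounds, uniqueness, decay and the
convergence of successive approximations. Third, these approximations converge
on the whole domain and their difference quotients obey a linear inequality.
Thus we need no differentiated equations, no local existence theory and no
continuation argument. The only tools taken as known are Gronwall's
inequality, the solvability of Lipschitz ODEs, and basic properties of
Lipschitz functions.

The individual techniques have a long history. Comparison along
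characteristics goes back to Haar \cite{Haar}; for successive approximation
along characteristics see \cite{CL,Cesari,Bressan}. Exchanging $x$ and $t$ is
a standard device in controllability \cite{LR} and in flatness-based planning
\cite{KWR}, and it is used in \cite{SAC0,SAC}. Solving forward, extending the
boundary trace and then solving in $x$ is the construction of nodal profile
control \cite{GHS,Li}. In that setting, the transfer of decay from the trace
to the solution appears in \cite{WW}. What we add is the arrangement of these
ideas into one short argument for the feedback laws of \cite{SAC}, with
coefficients that need only be measurable in $x$.

Section~\ref{sec:semi} treats semilinear systems, and Section~\ref{sec:quasi}
supplies the additions needed for quasilinear systems.
Remarks~\ref{rem:speeds} and~\ref{rem:target} record how we read certain
formulas of \cite{SAC}. Section~\ref{sec:concl} concludes. The observers of
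\cite{SAC} are not considered.

\section{Semilinear systems}\label{sec:semi}

The argument follows from two facts.
\begin{itemize}
\item In closed loop, the trace $w(0,\cdot)$ is determined for all time by one
open-loop solution and an ODE.
\item Given this trace, \eqref{pde} can be solved with $x$ as the evolution
variable. The horizon is then the bounded interval $[0,1]$, so Gronwall's
inequality gives bounds that are uniform in time.
\end{itemize}

\subsection{Assumptions}

We write $|\cdot|$ for the maximum norm. All functions are Borel measurable,
and $L^\infty$ data are represented by everywhere defined functions whose
supremum equals their essential supremum.

\begin{assumption}\label{as:semi}
The matrix $\Lambda$ depends on $x$ only. There are a constant $L\ge1$ and a
feedback $K(X,t)$ such that
\begin{itemize}
\item[(a)] $\lambda^u,\lambda^v\ge 1/L$;
\item[(b)] $F$, $f^0$, $g^0$ and $K$ are $L$-Lipschitz in their state
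arguments, for all $x$ and $t$, and vanish when these arguments are zero;
\item[(c)] the origin is globally asymptotically stable for
\begin{equation}\label{Z}
\dot Z=f^0(Z,K(Z,t),t).
\end{equation}
\end{itemize}
\end{assumption}

Asymptotic stability refers to the initial time $0$. For \eqref{Z} it means
that $\|Z\|_\infty\to0$ as $Z(0)\to0$, and that $Z(t)\to0$ for every $Z(0)$
(in the local version, for every small $Z(0)$). For \eqref{pde}--\eqref{ic} it
has the same meaning in the norm $\max\{\|w(\cdot,t)\|_\infty,|X(t)|\}$. We put
\[
\rho=\max\{\|w_0\|_\infty,|X_0|\}.
\]
Constants $C$ may change from line to line and, unless stated otherwise,
depend only on $L$.

\begin{remark}\label{rem:speeds}
In \cite{SAC} the bound on the reciprocal speeds is printed with a minimum.
The accompanying text and \cite[(16)]{SAC0} show that (a) is meant. A bound on
one speed alone would allow $\lambda^v(x)=x$ for $x>0$, and the input would
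then never reach the ODE.
\end{remark}

\subsection{Characteristic lines and determinate sets}

The following definitions allow state-dependent speeds, for later use. Put
$a^u=1/\lambda^u$ and $a^v=-1/\lambda^v$. Freezing the coefficients of
\eqref{pde} at a function $z(x,t)$ gives
\begin{equation}\label{frozen}
y^i_x+a^i(x,z)\,y^i_t=a^i(x,z)\,f^i(x,z),\qquad i\in\{u,v\}.
\end{equation}
The \emph{$i$-characteristics} of $z$ are the curves $dt/dx=a^i(x,z(x,t))$. A
(broad) solution of \eqref{frozen} is a locally bounded function
$y=(y^u,y^v)^T$ such that
\begin{equation}\label{broad}
y^i(Q)=y^i(P)+\int_P^Q f^i(x,z)\,dt,\qquad dt=a^i(x,z)\,dx,
\end{equation}
on every arc $PQ$ of an $i$-characteristic. Solutions of \eqref{pde} are the
case $y=z=w$. Let $x\mapsto\tau^v(t;x)$ be the $v$-characteristic through
$(1,t)$, so that $\tau^v(t;0)\le t+L$. Let
\[
\D(t)=\{(x,s):\ 0\le x\le1,\ t\le s\le\tau^v(t;x)\},
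\]
and let $\D'(t)$ be this set without its upper edge $s=\tau^v(t;x)$.

We impose data in two ways, and attach a \emph{clock} $\varphi$ to each.
\begin{itemize}
\item \emph{Forward problem}, with $\varphi=t-t_0$. The data are
$y(\cdot,t_0)$, $X(t_0)$ and $y^v(1,\cdot)$. The values $y^u(0,\cdot)$ are
obtained from $y^v(0,\cdot)$ through \eqref{ode}--\eqref{bc0}.
\item \emph{Sideways problem}, with $\varphi=Lx$. The data are $y(0,\cdot)$
and the values of $y^u$ on the bottom edge. This edge is the line $t=0$,
except in Step~3 of Section~\ref{sec:law2}, where it is a $v$-characteristic.
\end{itemize}
At a corner, boundary values take precedence over initial values.

From a point $Q$, follow the $i$-characteristic in the direction of decreasing
$\varphi$ until it reaches a point $P$ where $y^i$ is imposed. We call $P$ the
\emph{foot}. A set $\Omega$ is \emph{determinate} (for $z$) if all such arcs
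starting in $\Omega$ reach their feet within $\Omega$. For the forward problem
we use only the rectangles $[0,1]\times[t_0,t_1]$ and the set $\D'(t_0)$,
which has no foot on $x=1$. For the sideways problem, $\St$ is determinate,
and so is its part below any $v$-characteristic.

The two problems can be treated together because, by (a), both clocks satisfy
\begin{equation}\label{clock}
|dt|\le|d\varphi|\qquad\text{along every characteristic.}
\end{equation}
We write $\|e\|_r=\sup\{|e(Q)|:\ Q\in\Omega,\ \varphi(Q)\le r\}$.

\begin{lemma}\label{lem:comp}
Let Assumption~\ref{as:semi} hold, and let $\Omega$ be determinate for one of
the two problems, with $\varphi\le R$ on $\Omega$. Let $y,\tilde y$ be bounded
solutions of that problem on $\Omega$, frozen at bounded functions
$z,\tilde z$, with data that differ by at most $\Delta$. Then
\begin{equation}\label{main}
\|y-\tilde y\|_r\le C\Delta+C\int_0^r\|z-\tilde z\|_s\,ds,\qquad 0\le r\le R,
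\end{equation}
where $C$ depends only on $L$ and $R$. In particular, if $y=z$ and
$\tilde y=\tilde z$, then $|y-\tilde y|\le C\Delta$ on $\Omega$.
\end{lemma}

\begin{proof}
Put $e=y-\tilde y$. Let $\varphi(Q)\le r$ and let $P$ be the foot of the
$i$-characteristic from $Q$. By \eqref{broad},
\begin{equation}\label{arc}
|e^i(Q)|\le|e^i(P)|+c\int_P^Q|z-\tilde z|\,|dt|
\end{equation}
with $c=L$. By \eqref{clock}, the integral is at most
$\int_0^r\|z-\tilde z\|_s\,ds$. We have $|e^i(P)|\le\Delta$, unless the
problem is the forward one, $i=u$, and $P$ lies on $x=0$. In particular
\eqref{main} holds for $e^v$. In the exceptional case, Gronwall's inequality
for \eqref{ode}, followed by \eqref{bc0}, gives
$|e^u(P)|\le C(\Delta+\|e^v\|_r)$. Inserting the bound for $e^v$ proves
\eqref{main}. The last assertion follows from Gronwall's inequality in $r$.
\end{proof}

\begin{lemma}\label{lem:exist}
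Under Assumption~\ref{as:semi}, and for data bounded by $d$, the forward
problem for \eqref{pde} on $[0,1]\times[0,L]$ and the sideways problem for
\eqref{pde} on $\St$ have solutions bounded by $Cd$.
\end{lemma}

\begin{proof}
In both cases $0\le\varphi\le L$. The frozen problem is solved explicitly by
\eqref{broad}, with $P$ the foot. In the forward case one computes $y^v$, then
$X$, then $y^u$. Let $z_0=0$ and let $z_{m+1}$ be the solution frozen at
$z_m$. Comparison with the zero solution gives $\|z_1\|_L\le Cd$. Then
\eqref{main} with $\Delta=0$ gives inductively
\[
\|z_{m+1}-z_m\|_r\le Cd\,\frac{(Cr)^m}{m!}.
\]
So $z_m$ converges uniformly to a limit bounded by $Cd$, and \eqref{broad},
\eqref{ode} and \eqref{bc0} pass to the limit.
\end{proof}

\subsection{Sufficient condition for asymptotic stability}\label{sec:suff}

Let $(w^\circ,X^\circ)$ solve \eqref{pde}--\eqref{ic} on $[0,1]\times[0,L]$
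with the constant input $v_0(1)$, so that $\|w^\circ\|_\infty\le C\rho$. Let
$\tau_0=\tau^v(0;0)\le L$. By a \emph{virtual input} we mean a locally bounded
function $U^*$ on $[0,\infty)$ that equals $v^\circ(0,\cdot)$ on $[0,\tau_0)$.
It generates an ODE state $X$ and a boundary trace $b$ through
\begin{equation}\label{trace}
\dot X=f^0(X,U^*,t),\qquad X(0)=X_0,\qquad b=\big(g^0(X,U^*,t),\,U^*\big)^T .
\end{equation}

\begin{lemma}\label{lem:trace}
Let Assumption~\ref{as:semi} hold, and suppose that
\begin{equation}\label{growth}
|U^*(t)|\le C\rho+L|X(t)|\qquad\text{for all }t\ge0 .
\end{equation}
Then $|X|+|b|\le C\rho$ on $[0,L+1]$. If moreover $U^*=K(X,t)$ for $t\ge L+1$,
then $X$ and $b$ are bounded and tend to zero as $t\to\infty$, and
$\|X\|_\infty+\|b\|_\infty\to0$ as $\rho\to0$.
\end{lemma}

\begin{proof}
The first claim is Gronwall's inequality. For the second, let $Z$ solve
\eqref{Z} on $[0,\infty)$ with $Z(L+1)=X(L+1)$. Gronwall's inequality in
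reversed time gives $|Z(0)|\le C\rho$. For $t\ge L+1$ we have $X=Z$ and
$|b|\le L^2|Z|$. Now apply (c).
\end{proof}

\begin{lemma}\label{lem:lift}
Let Assumption~\ref{as:semi} hold and let $X,b$ be generated by a virtual
input. Let $w$ be a bounded solution of the sideways problem for \eqref{pde}
on $\St$, with $w(0,\cdot)=b$ and $u(\cdot,0)=u_0$. Then $(w,X)$ solves
\eqref{pde}--\eqref{ic} with $U=v(1,\cdot)$, and
\begin{equation}\label{decay}
\|w\|_\infty\le C(\rho+\|b\|_\infty),\qquad
\|w(\cdot,t)\|_\infty\le C\sup_{s\ge t-L}|b(s)|\quad\text{for }t\ge L.
\end{equation}
\end{lemma}

\begin{proof}
Of the conditions \eqref{pde}--\eqref{ic}, only the initial condition for $v$
has to be checked. Since $X=X^\circ$ on $[0,\tau_0)$, the functions $w^\circ$
and $w$ have the same sideways data on $\D'(0)$. By Lemma~\ref{lem:comp} they
coincide there, so $v(x,0)=v_0(x)$ for $x<1$.

For \eqref{decay}, compare $w$ with the zero solution by Lemma~\ref{lem:comp},
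first on $\St$ and then on $\{(x,s):s\ge t-L(1-x)\}$. The latter set contains
$[0,1]\times\{t\}$. Since $|a^i|\le L$, it is determinate for the sideways
problem, with all feet in $\{0\}\times[t-L,\infty)$.
\end{proof}

\subsection{Control law}

Algorithm~1 of \cite{SAC} performs the following steps at every $t\ge0$. We
write $t'=\tau^v(t;0)=t+\tau_0$.

\paragraph{Step 1: Prediction.}
Solve the forward problem for \eqref{pde} on $\D'(t)$, starting from the
current state, and call the result $(\bar w,\bar X)$. Extend $\bar X$ to $t'$
by continuity, and $\bar u$ to the upper edge, for $x>0$, by \eqref{broad}.

\paragraph{Step 2: Virtual input.}
Set $U^*(t')=K(\bar X(t'),t')$.

\paragraph{Step 3: Actual input.}
Set $U(t)=\bar v^*(1)$, where
\begin{equation}\label{edge}
\frac{d\bar v^*}{dx}
=-\frac{f^v\big(x,(\bar u(x,\tau^v(t;x)),\bar v^*)\big)}{\lambda^v(x)},
\qquad \bar v^*(0)=U^*(t').
\end{equation}

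\begin{theorem}[{\cite[Theorem~5]{SAC}}]\label{thm:semi}
Let Assumption~\ref{as:semi} hold. For every bounded $w_0$ and every $X_0$,
system \eqref{pde}--\eqref{ic} with the above feedback has exactly one
solution on $\St$. The origin of the closed loop is globally asymptotically
stable.
\end{theorem}

\begin{proof}
Let $(w,X)$ solve \eqref{pde}--\eqref{ic} with any input, and fix $t$. The
restriction of this solution to $\D'(t)$ solves Step~1, and by
Lemma~\ref{lem:comp} nothing else does. Hence $\bar X(t')=X(t')$, and
$\bar u=u$ on the upper edge for $x>0$. Along this edge, $v$ and $\bar v^*$
therefore solve the same Lipschitz ODE, so they agree at $x=1$ exactly when
they agree at $x=0$. Thus $(w,X)$ is a closed-loop solution if and only if
\[
v(0,t)=K(X(t),t)\qquad\text{for all }t\ge\tau_0 .
\]
Also $v(0,\cdot)=v^\circ(0,\cdot)$ on $[0,\tau_0)$, by uniqueness on $\D'(0)$.

These two conditions define exactly one virtual input, and it satisfies the
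hypotheses of Lemma~\ref{lem:trace}. Lemmas~\ref{lem:exist} and~\ref{lem:lift}
turn it into a closed-loop solution. Any other closed-loop solution has the
same sideways data, and so equals this one by Lemma~\ref{lem:comp}, applied
below each $v$-characteristic. Stability and global convergence follow from
Lemma~\ref{lem:trace} and \eqref{decay}.
\end{proof}

\section{Quasilinear systems}\label{sec:quasi}

We keep the same construction. The additional work is to prove \eqref{arc}
when the characteristics move, to bound the Lipschitz constants of the
iterates, and to join the two parts of the virtual input continuously. In this
section all PDE solutions are Lipschitz. By continuity, $\D(t)$ may then be
used in place of $\D'(t)$.

\subsection{Assumptions}

\begin{assumption}\label{as:quasi}
The speeds $\lambda^u,\lambda^v$ are $L$-Lipschitz in $w$ for every $x$, and
conditions (a) and (b) of Assumption~\ref{as:semi} hold. The origin of
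\eqref{Z} is locally asymptotically stable. The function $w_0$ is Lipschitz,
and $u_0(0)=g^0(X_0,v_0(0),0)$.
\end{assumption}

We measure the time variation of the data by
\[
\eta=\max\{\|w_t(\cdot,0)\|_\infty,\ \|\partial_tg^0\|_\infty,\
\|\partial_tK\|_\infty\}.
\]
Here $w_t(\cdot,0)$ stands for $\Lambda(\cdot,w_0)w_0'+F(\cdot,w_0)$, and the
last two entries are Lipschitz constants with respect to $t$.

\subsection{Existence and predictability of the solution}

Assumption~\ref{as:quasi} gives
\begin{equation}\label{alip}
|a^i(x,z)-a^i(x,\tilde z)|\le L^2|a^i(x,z)|\,|z-\tilde z|\le L^3|z-\tilde z|.
\end{equation}
For Lipschitz $z$, the characteristics thus solve an ODE whose right-hand side
is bounded, measurable in $x$ and Lipschitz in $t$. Characteristics of one
family do not cross, and straightening them is a bi-Lipschitz change of
variables. Consequently, a transport equation that a Lipschitz function
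satisfies almost everywhere can be integrated along almost every
characteristic, and then along every one by continuity. This includes arcs on
the boundaries of our domains, since these are limits of interior arcs. For
Lipschitz $y$, the same change of variables shows that \eqref{broad} is
equivalent to \eqref{frozen} almost everywhere.

\begin{lemma}\label{lem:comp2}
Under Assumption~\ref{as:quasi}, Lemma~\ref{lem:comp} holds for Lipschitz
$y,\tilde y,z,\tilde z$, provided that $\Omega$ is determinate for $z$. The
constant now also depends on a bound $M$ for $|\tilde z|$ and $|\tilde y_t|$.
\end{lemma}

\begin{proof}
Write $a,\lambda,f$ for the $i$-th coefficients at $z$, and
$\tilde\lambda,\tilde f$ for those at $\tilde z$. Subtracting the two
equations \eqref{frozen} gives, almost everywhere,
\[
e^i_x+a\,e^i_t
=a\Big[f-\tilde f+\frac{\tilde\lambda-\lambda}{\tilde\lambda}\,
(\tilde f-\tilde y^i_t)\Big].
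\]
The bracket is bounded by $c|z-\tilde z|$ with $c=L+L^2(L+1)M$. Integrating
along the characteristics of $z$ gives \eqref{arc}. The rest of the proof of
Lemma~\ref{lem:comp} is unchanged.
\end{proof}

\begin{lemma}\label{lem:exist2}
Under Assumption~\ref{as:quasi}, consider one of the following problems for
\eqref{pde}.
\begin{itemize}
\item The forward problem on $[0,1]\times[0,L]$ with data $w_0$, $X_0$ and
$U\equiv v_0(1)$. In this case put $d=\rho$ and $d'=d+\eta$.
\item The sideways problem on $\St$ with data $u_0$ and $b$, where $b$ is
bounded and Lipschitz and $b^u(0)=u_0(0)$. In this case put
$d=\rho+\|b\|_\infty$ and $d'=d+\eta+\|\dot b\|_\infty$.
\end{itemize}
There is $d_*>0$, depending only on $L$, such that for $d'\le d_*$ the problem
has a Lipschitz solution with $\|w\|_\infty\le Cd$ and $\|w_t\|_\infty\le Cd'$.
\end{lemma}

\begin{proof}
We use the iteration of Lemma~\ref{lem:exist} and take $d_*\le1$. Write
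$[z]_r$ for the Lipschitz constant of $z$ with respect to $t$ on
$\{\varphi\le r\}$. Let $z$ be Lipschitz with
\begin{equation}\label{ball}
\|z\|_\infty\le1,\qquad [z]_L\le\frac1{2L^3}.
\end{equation}
Let $y$ be the solution frozen at $z$, and put $\sigma=d'+\|z\|_\infty$. We
claim that
\begin{equation}\label{lip}
[y]_r\le C\sigma+C\int_0^r[z]_s\,ds,\qquad 0\le r\le L.
\end{equation}
Fix $r$ and $i$ and work in $\{\varphi\le r\}$. Let $p^i$ be the Lipschitz
constant of the boundary values imposed on $y^i$ at $x=0$ or $x=1$.

If $y^i$ has an initial datum, then
\begin{equation}\label{short}
|y^i(x,t)-w_0^i(x)|\le(p^i+C\sigma)\,t .
\end{equation}
Indeed, this holds at the feet because the data are compatible. Along an
$i$-characteristic, $y^i-w^i_0$ changes at the rate
$f^i(x,z)-\partial_xw_0^i/a^i(x,z)$ per unit time. This rate is bounded by
$C\sigma$, because $\lambda^i(x,w_0)|\partial_xw_0^i|\le\eta+L\rho$ and
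$\lambda^i(x,z)\le(1+2L^2)\lambda^i(x,w_0)$.

Now take $Q=(x,t)$ and $Q'=(x,t+h)$ with $h>0$. Follow the $i$-characteristic
from $Q$ to its foot $P$, and the one from $Q'$ to the point $P'$ with the
same $x$-coordinate as $P$. By \eqref{alip}, \eqref{ball} and Gronwall's
inequality, the time gap between the two arcs stays in $(0,2h]$. Hence
\[
|y^i(P')-y^i(P)|\le2h\,(p^i+C\sigma).
\]
This follows from the definition of $p^i$ if $P$ carries a boundary value, and
from \eqref{short} if it carries an initial value. By \eqref{alip} and
$|f^i|\le L$, the values of $a^if^i$ on the two arcs, at the same $x$, differ
by at most $4L^3h\,|a^i|\,[z]_\varphi$, with $a^i$ and $\varphi$ evaluated on
the upper arc. Subtract the identities \eqref{broad} for the two arcs, use
\eqref{clock} on the upper one, and divide by $h$. The result is
\[
[y^i]_r\le2p^i+C\sigma+4L^3\int_0^r[z]_s\,ds .
\]
In the sideways problem $p^i\le d'$. In the forward problem $p^v=0$, which
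gives \eqref{lip} for $y^v$. There we also have $|y^v|\le C\sigma$ by
\eqref{broad}, hence $|\dot X|\le C\sigma$, and \eqref{bc0} gives
$p^u\le C\sigma+L[y^v]_r$. This proves \eqref{lip} in both cases.

Each $y^i$ is Lipschitz in $t$ and Lipschitz along its characteristics, whose
slopes are at most $L$. So $y$ is Lipschitz, with $|y_x|\le L(|y_t|+L)$.
Comparison with zero (Lemma~\ref{lem:comp2} with $M=0$) gives
$\|y\|_r\le Cd+C\int_0^r\|z\|_s\,ds$. By induction, this inequality and
\eqref{lip} give
\[
\|z_m\|_r\le C_1d\,e^{C_1r},\qquad [z_m]_r\le C_2d'e^{C_2r}
\]
as long as the preceding iterates satisfy \eqref{ball}, where $C_1,C_2$ depend
only on $L$. For small $d_*$ these bounds imply \eqref{ball}, so they hold for
all $m$.

Lemma~\ref{lem:comp2} with $M=1$ now gives uniform convergence as in
Lemma~\ref{lem:exist}. The limit inherits the bounds and
\eqref{ode}--\eqref{bc0}. It solves \eqref{pde}, because in \eqref{frozen} the
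coefficients converge uniformly and the derivatives converge weakly-$*$ in
$L^\infty$.
\end{proof}

If $\rho+\eta\le d_*$, then $w^\circ$ exists and Section~\ref{sec:suff}
carries over, with $\tau_0$ and $\D(0)$ computed from $w^\circ$. Indeed,
Lemma~\ref{lem:trace} involves only the ODE, and its second claim now holds
for small $\rho$. Lemma~\ref{lem:lift} holds for Lipschitz $w$, with
Lemma~\ref{lem:comp2} in place of Lemma~\ref{lem:comp}. The constants in
\eqref{decay} still depend only on $L$, since $M=0$ there.

\subsection{Control law}\label{sec:law2}

Fix a sampling period $\theta>0$ and a rate $\delta>0$. Algorithm~2 of
\cite{SAC} performs the following steps at each time $t_k=k\theta$,
$k=0,1,\dots$

\paragraph{Step 1: Prediction.}
Starting from the current state, find a solution $(\bar w,\bar X)$ of the
forward problem for \eqref{pde} on its own set $\D(t_k)$. Put
\[
\tau_k=\tau^v(t_k;0),\qquad \bar v^k=\bar v(0,\tau_k),\qquad
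e^k=K(\bar X(\tau_k),\tau_k)-\bar v^k .
\]

\paragraph{Step 2: Virtual input.}
For $t\ge\tau_k$, let $\bar X^*$ continue $\bar X$ as the solution of
\eqref{ode} with $v(0,t)$ replaced by
\begin{equation}\label{ramp}
U^{*,k}(t)=\begin{cases}
\bar v^k+\delta\operatorname{sign}(e^k)(t-\tau_k),&\tau_k\le t<\tilde t^k,\\
K(\bar X^*(t),t),&t\ge\tilde t^k .
\end{cases}
\end{equation}
Here $\tilde t^k\in[\tau_k,\infty]$ is the first time at which the two
expressions agree. We call the first branch the \emph{ramp}.

\paragraph{Step 3: Actual input.}
Find a solution $\bar w^*$ of the sideways problem for \eqref{pde} on the
region $\A(t_k)$ between two of its own $v$-characteristics, namely the upper
edge of $\D(t_k)$ and the one through $(1,t_{k+1})$. The data are
$\bar u^*=\bar u$ on the bottom edge and
$\bar w^*(0,t)=(g^0(\bar X^*,U^{*,k},t),U^{*,k})^T$. Apply
$U=\bar v^*(1,\cdot)$ on $[t_k,t_{k+1}]$.

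\begin{remark}\label{rem:target}
Steps 2 and 3 are stated here in physical time. In \cite[(46)--(59)]{SAC},
points are labelled by the time at which their $v$-characteristic leaves
$x=1$, and the differentiated equations are appended. The unknowns there are,
by definition, the solution of Step~3 and its time derivative in those
coordinates; see \cite[(64)--(65)]{SAC0}. We take the underlying problem as
the meaning of the target system, for two reasons. Derivatives of merely
Lipschitz $\Lambda$ and $F$ need not exist along a solution. Also, the printed
formula \cite[(51)]{SAC} omits a chain-rule factor $\partial_t\tau^v(t;\xi)$
under its integral.
\end{remark}

\begin{theorem}[{\cite[Theorem~10]{SAC}}]\label{thm:quasi}
Let Assumption~\ref{as:quasi} hold. There are $\delta^{\max}>0$ and
$\epsilon'>0$, depending only on $L$, such that for each
$\delta\in(0,\delta^{\max}]$ there is $\epsilon>0$ with the following
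property. If $\rho\le\epsilon$ and $\eta\le\epsilon'$, then for every
$\theta>0$ Steps 1--3 are uniquely solvable at all sampling instants, and the
closed loop has exactly one Lipschitz solution on $\St$. This solution tends
to zero in the supremum norm as $t\to\infty$, and
$\|w\|_\infty+\|X\|_\infty\to0$ as $\rho\to0$. Thus the origin is locally
asymptotically stable for this class of data.
\end{theorem}

\begin{proof}
\emph{Construction of the trajectory.}
Take $\epsilon,\epsilon'\le d_*/2$, so that $w^\circ$ exists. Let $U^*$ be the
virtual input that continues $v^\circ(0,\cdot)$ by \eqref{ramp} with $k=0$ and
$(\bar w,\bar X)=(w^\circ,X^\circ)$. Let $X,b$ be given by \eqref{trace}.
During the ramp, $U^*(t)$ lies between $v^\circ(0,\tau_0)$ and $K(X(t),t)$.
So \eqref{growth} holds for all $t$, and Lemma~\ref{lem:trace} gives
$|U^*|\le C\rho$ on $[0,L+1]$. A ramp of unit duration would change $U^*$ by
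$\delta$. If $2C\epsilon<\delta$, the ramp therefore ends before
$\tau_0+1\le L+1$. By Lemma~\ref{lem:trace} again, $X$ and $b$ tend to zero if
$\epsilon$ is small, and $\mu=\|X\|_\infty+\|b\|_\infty$ tends to zero with
$\rho$.

We have $|\dot X|\le L\mu$. The function $U^*$ is continuous, and its slope is
bounded by $C(\rho+\eta)$ before the ramp, by $\delta$ on the ramp, and by
$L^2\mu+\eta$ afterwards. Hence $b$ is Lipschitz, and the sideways problem
with data $u_0,b$ has
\[
d'\le C(\eta+\delta)+C(\rho+\mu).
\]
Choose $\delta^{\max}=\epsilon'$ so that the first term is at most $d_*/2$.
Then decrease $\epsilon$ until the second term is at most $d_*/2$ as well.
Since $b^u(0)=u_0(0)$, Lemmas~\ref{lem:exist2} and~\ref{lem:lift} give a
Lipschitz solution $(w,X)$ of \eqref{pde}--\eqref{ic} on $\St$, which equals
$w^\circ$ on $\D(0)$. By \eqref{decay} it has the asserted stability and
convergence properties.

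\emph{Identification with the closed loop.}
Suppose that the closed-loop state at $t_k$ is $(w(\cdot,t_k),X(t_k))$, as is
true for $k=0$. The restriction of $(w,X)$ to $\D(t_k)$ solves Step~1. Since
$w$ is defined on all of $\St$, any solution $\bar w$ of Step~1 can be
compared with $w$ on the determinate set of $\bar w$. Lemma~\ref{lem:comp2},
with $z=\bar w$ and $\Delta=0$, gives $\bar w=w$ there, and hence $\bar X=X$.
The upper edge of that set is then a $v$-characteristic of $w$, so the two
domains agree as well.

Step~2 returns $U^{*,k}=U^*$ on $[\tau_k,\infty)$. Indeed, $\tau_k\ge\tau_0$.
If $\tau_k<\tilde t^0$, then $e^k$ has the sign of $e^0$ by continuity, and
the same ramp is continued. Otherwise $e^k=0$ and the new ramp is empty.

It follows that the restriction of $w$ to $\A(t_k)$ solves Step~3. It is the
only solution, by the argument used for Step~1 with the sideways clock. Thus
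the algorithm applies $U=v(1,\cdot)$ on $[t_k,t_{k+1}]$. By
Lemma~\ref{lem:comp2} on the rectangle $[0,1]\times[t_k,t_{k+1}]$, the only
Lipschitz response of the plant to this input is $(w,X)$. Induction on $k$
completes the proof.
\end{proof}

\begin{remark}
The statement in \cite{SAC} also asks that $\|\partial_tf^0\|_\infty$ and
$|\dot X(0)|$ be at most $\epsilon'$, and it allows $\epsilon'$ to depend on
$\delta$. The proof above needs none of this.
\end{remark}

\section{Conclusions}\label{sec:concl}

Both state feedback theorems of \cite{SAC} follow, under their original
hypotheses, from one forward solution, one ODE and one sideways solution. With
an exact model, the controller only recomputes pieces of the trajectory so
obtained. In particular, the quasilinear closed-loop trajectory does not
depend on the sampling period. The argument relies on exact predictions, so it
does not address robustness to model or measurement errors, which is studied
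for static boundary conditions in \cite{SAC0}.

\end{document}
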